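\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Shift Consistency Forces $\ell_\infty$ Adversarial Examples,\\ and Gradient Attacks Find Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, how robust a convolutional neural net (CNN) with arbitrary weights can be to targeted $\ell_\infty$ attacks on Gaussian images. Suppose the net is invariant under $n$ shifts and outputs the target class with probability at least $p$. A noisy variant of the iterative fast gradient sign method then moves all but a fraction $\eta$ of the images into that class, with strength $O(\log(1/p\eta)/\sqrt{\log n})$. If the net has mean squared gradient $K$, then for fixed $p,\eta$ the strength $e^{O(K)}/\sqrt n$ also suffices, and the attack evaluates $O(K)$ gradients. Max pooling shows that both rates are optimal. Exact invariance is not needed: on an arbitrary net, the success rate is at least its shift consistency minus $\eta$. We extend the analysis to images with long-range correlations, and to images from any Lipschitz equivariant generator, for which the optimal strength is $\Theta(\log\log n/\sqrt{\log n})$.
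\end{abstract}

\section{Introduction}
Image classifiers can be made to output a label of the attacker's choice by changing every pixel slightly \cite{Szegedy,CW}. The fast gradient sign method (FGSM) and its iterated form (IFGSM) find such changes from a few gradients \cite{Goodfellow,Kurakin}. Dou, Osher and Wang \cite{DOW} set out to prove that targeted FGSM can steer any ReLU CNN to any class. They showed that a sufficiently small step moves the loss in the intended direction. This leaves open whether the label ever changes, and at what strength.

Later theory followed two routes. The first restricts the weights. Gradient steps fool fully connected nets with random weights \cite{DS,BCGT,BBC,MW}. Random CNNs have adversarial examples \cite{Daniely}, and one step finds them when the activation is smooth and the depth is bounded \cite{DM}. For trained nets there are results on nearly orthogonal data and on data in a subspace \cite{VYS,MYV,RW}. The second route allows any classifier and applies concentration of measure to the data \cite{Fawzi,Shafahi,Goradel}; it has been made algorithmic, with a number of queries polynomial in the dimension \cite{EMM,BEMN}. These results chiefly concern the $\ell_2$ or Hamming distance. In $\ell_\infty$, the norm of FGSM, the concentration bounds do not improve with the dimension. They cannot, because a classifier may read a single pixel. Singla et al.\ \cite{Singla} gave evidence, from linear models, infinitely wide nets and experiments, that shift invariance harms robustness.

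In this paper we prove that shift invariance forces $\ell_\infty$ vulnerability whatever the weights are, and that a gradient attack achieves the optimal worst-case rate. We fix an arbitrary net and draw the image at random. The attack succeeds with probability at least $\rho-\eta$, where $\rho$ is the \emph{shift consistency} of the net on the target class, a quantity of the kind measured in \cite{Zhang}. A CNN with circular padding and global pooling has $\rho=1$. With $n$ the number of shifts, $K$ the mean squared gradient, and $p,\eta$ fixed, the strengths are as follows.
\begin{itemize}
\item For independent Gaussian pixels, $\min\{e^{O(K)}/\sqrt n,\ O(1/\sqrt{\log n})\}$ (Theorem \ref{thm:white}). Thus the scale $1/\sqrt n$ suggested by the linear heuristic of \cite{Goodfellow} is valid for every CNN of bounded sensitivity, however nonlinear it is.
\item For stationary Gaussian images, similar bounds hold with an effective dimension in place of $n$ (Theorem \ref{thm:color}).
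\item For any Lipschitz equivariant generator, $O(\log\log n/\sqrt{\log n})$ (Theorem \ref{thm:general}). This covers all stationary strongly log-concave distributions.
\end{itemize}
The first and third rates are optimal, and the success rate $\rho$ cannot be improved.

The mechanism is that of the Kahn--Kalai--Linial and Friedgut theorems \cite{KKL,Friedgut}. The attack follows gradients of the net averaged over shifts and over noise of decreasing variance. By symmetry, it can lean on a given pixel only with probability about $1/n$. So rare an event cannot survive noise of variance much above $1/\log n$, and hence the early steps are spread over many pixels. The remaining steps are short even in $\ell_2$.

For independent Gaussian pixels and an exactly invariant classifier, the \emph{existence} of perturbations of order $1/\sqrt{\log n}$ follows from the geometric influence inequalities of Keller, Mossel and Sen \cite{KMS} and Cordero-Erausquin and Ledoux \cite{CEL}. Eldan and Gross \cite{EG} proved influence inequalities by stochastic calculus. To our knowledge, no efficient attack was known to reach either rate in Theorem \ref{thm:white}, and Theorems \ref{thm:color} and \ref{thm:general} are new even as existence statements. The attack itself discretizes the F\"ollmer drift \cite{Follmer,Lehec,TR}, and we control the discretization by the entropy method used for diffusion models \cite{Benton,CDG}. Averaging gradients over noise and over shifts are established heuristics \cite{Salman,Dong}.

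Section \ref{sec:attack} defines the model and the attack. Section \ref{sec:success} bounds the success probability, Section \ref{sec:size} bounds the perturbation in the three cases, and Section \ref{sec:optimal} gives the lower bounds. Section \ref{sec:conclusion} discusses limitations.

\section{Adversarial Attacks}\label{sec:attack}
Let $Z(x)$ be the logit vector of a net on an image $x\in\R^d$. We assume only that $Z$ is locally Lipschitz. For a target class $t$, the margin of Carlini and Wagner \cite{CW} is
\[
g(x)=Z(x)_t-\max_{i\ne t}Z(x)_i ,
\]
and $x$ is classified as $t$ when $g(x)>0$. Targeted IFGSM repeats the update $x\leftarrow x-\alpha\sign(\nabla\mathcal L(x))$, where $\mathcal L$ is a loss for the label $t$.

Some change to this scheme is unavoidable. The two-class CNN with $g(x)=\mathrm{ReLU}(d^{-1/2}\sum_ix_i)-1$ outputs $t$ on more than $15\%$ of standard Gaussian images. Its gradient vanishes on half of all images, and there IFGSM never moves. We shall therefore evaluate gradients at noisy copies of the image.

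\subsection{Images, shifts and consistency}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\sat(u)=\max\{-1,\min\{u,1\}\}$, applied coordinatewise. Logarithms are natural.

As in \cite{Fawzi}, the image is $x=G(z)$, where $z\sim N(0,I_m)$ and $G$ is Lipschitz. The attacker knows $G$ and $z$. Given a confidence parameter $\kappa>0$, put
\[
F(z)=\min\bigl\{1,\max\{0,g(G(z))/\kappa\}\bigr\}.
\]
Thus $F(z)>0$ exactly when $G(z)$ is classified as $t$. Fix $p>0$ and $1\le K<\infty$ with
\[
\E F(z)\ge p,\qquad \E\|\nabla F(z)\|^2\le K .
\]
We call $K$ the sensitivity. The first condition holds if the net outputs $t$ with margin $\kappa$ on a fraction $p$ of the images. If $G$ generates images of a single true class other than $t$, then $p$ bounds a confusion rate from below, and every $G(z')$ labeled $t$ is a real error.

A \emph{shift} is a permutation of the pixels together with an orthogonal map of $\R^m$, both denoted by $\tau$, such that $G(\tau z)=\tau G(z)$. It moves pixel $i$ to position $\tau(i)$. We fix a random shift $\tau$, with finitely many values and independent of $z$, such that for some $n\ge2$
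\begin{equation}\label{eq:spread}
\Pr(\tau(i)=j)\le 1/n\qquad\text{for all pixels } i,j .
\end{equation}
A uniform choice among $n$ distinct cyclic translations is an example. The \emph{shift consistency} of the net on class $t$ is
\[
\rho=\frac{\E\bigl[F(\tau z)\,1_{\{F(z)>0\}}\bigr]}{\E F(z)} .
\]
As $\kappa\to0$, this tends to the probability that an image is labeled $t$ given that its shift is. If the net is invariant under the shifts, then $\rho=1$.

\subsection{The attack}
Fix $0<\eta\le1/2$ and $0<\omega\le1$. We use $\omega=1$ except in Section \ref{sec:general}. Set
\[
\beta=\frac{p\eta}{8}\le\frac1{16},\qquad \Lambda=\log\frac1\beta,\qquad \lambda=\beta^3,\qquad s_j=(1-\lambda)^j,\qquad h_j=s_j-s_{j+1}=\lambda s_j .
\]
Let $N$ be the least integer with $s_N\le\beta^4/K$, and let $r_j=\lceil 8K\sqrt{s_j}/(\beta^5\omega)\rceil$. The attack also takes closed convex sets $C_j\subset\R^m$ containing $0$, with Euclidean projections $\Pi_j$.

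Start from $B_0=\delta_0=0$, and do the following for $j=0,\dots,N-1$.
\begin{enumerate}
\item Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{r_j}$ and independent copies $\tau_1,\dots,\tau_{r_j}$ of $\tau$. Form the loss
\[
\mathcal L_j(\delta)=-\log\Bigl(\beta+\frac{1-\beta}{r_j}\sum_{l=1}^{r_j}F\bigl(\tau_l(B_j+\delta+\sqrt{s_j}\,\xi_l)\bigr)\Bigr).
\]
\item Set $\hat u_j=-\nabla\mathcal L_j(\delta_j)$, $u_j=\Pi_j\hat u_j$ and $\delta_{j+1}=\delta_j+h_ju_j$.
\item Draw a standard Gaussian vector $\zeta_j$ and set $B_{j+1}=B_j+\lambda(z-B_j)+\sqrt{\lambda(1-\lambda)s_j}\,\zeta_j$.
\end{enumerate}
The output is $x'=G(z+\delta_N)$.

Step 3 samples a Brownian bridge from $0$ to $z$ at the times $1-s_j$. Each gradient is taken at a point with a density, so it exists almost surely. If $C_j=[-b_j,b_j]^m$, then Step 2 reads
\begin{equation}\label{eq:sat}
\delta_{j+1}=\delta_j-h_jb_j\,\sat\bigl(\nabla\mathcal L_j(\delta_j)/b_j\bigr),
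\end{equation}
which is the targeted IFGSM update with a saturated sign.

We shall use the following geometric sums, valid for $s>0$ in the second case and $0<s\le1$ in the third:
\begin{equation}\label{eq:sums}
\lambda\sum_{j\ge0}\sqrt{s_j}\le2,\qquad \lambda\sum_{j:\,s_j<s}\sqrt{s_j}\le2\sqrt s,\qquad \lambda\,\#\{j:s_j\ge s\}\le1+\log\frac1s .
\end{equation}
There are $N\le\lceil\beta^{-3}\log(K/\beta^4)\rceil\le K\beta^{-7}$ iterations. The total number of gradient evaluations is
\begin{equation}\label{eq:cost}
\sum_{j<N}r_j\le N+\frac{16K}{\beta^8\omega}\le\frac{17K}{\beta^8\omega}.
\end{equation}

\section{Analysis of the Targeted Attack}\label{sec:success}
Define the shift-averaged score
\[
f(y)=\beta+(1-\beta)\,\E_\tau F(\tau y)\in[\beta,1],\qquad \mu=\E f(z)\ge p .
\]
For a bounded function $\varphi$, write $\varphi_s(y)=\E\varphi(y+\sqrt s\,\xi)$ with $\xi$ standard Gaussian.

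\begin{lemma}\label{lem:smooth}
For $0<s\le1$, at every point,
\[
\|\nabla f_s\|,\ \|\nabla F_s\|\le\frac1{\sqrt s},\qquad \|\nabla^2f_s\|_\HS\le\frac{\sqrt2}s,\qquad \|\nabla\log f_s\|\le\sqrt{\frac{2\Lambda}s}.
\]
\end{lemma}
\begin{proof}
We have $\nabla\varphi_s(y)=s^{-1/2}\E[\varphi(y+\sqrt s\xi)\xi]$ and $\nabla^2\varphi_s(y)=s^{-1}\E[\varphi(y+\sqrt s\xi)(\xi\xi^T-I)]$. Pair these with a unit vector and with a symmetric matrix of unit Hilbert--Schmidt norm. Cauchy--Schwarz gives the first two bounds.

The vector $a=\sqrt s\,\nabla\log f_s(y)$ is the mean of a probability measure whose density with respect to $N(0,I)$ is at most $1/\beta$. Jensen's inequality gives $e^{\|a\|^2}\le\beta^{-1}\E e^{a\cdot\xi}=\beta^{-1}e^{\|a\|^2/2}$, which is the last bound.
\end{proof}

Let $S_j$ denote the samples drawn in Step 1. Put $X_j=B_j+\delta_j$ and $X=z+\delta_N$. Both $\hat u_j$ and $u_j$ are fixed functions of $(X_j,S_j)$. We compare three laws for $(X_0,\dots,X_N,X,S_0,\dots,S_{N-1})$.
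\begin{itemize}
\item $P$ is the law under the attack, with $z\sim N(0,I)$.
\item $P_0$ is the law under which $X_0,\dots,X_N,X$ are the values of a standard Brownian motion at times $1-s_0,\dots,1-s_N,1$, independent of the samples.
\item $Q$ has density $f(X)/\mu\le1/\beta$ with respect to $P_0$.
\end{itemize}
Let $v_j=\nabla\log f_{s_j}(X_j)$, and let
\[
\mathcal D=\sum_{j<N}h_j\,\E_Q\dist(v_j,C_j)^2 .
\]

\begin{proposition}\label{prop:main}
We have $Q(F(X)>0)\ge\rho-\eta/8$ and
\begin{equation}\label{eq:sampling}
\sum_{j<N}h_j\,\E_Q\|\hat u_j-v_j\|^2\le\beta^2\omega .
\end{equation}
If $\mathcal D\le\beta^2$, then $P$ and $Q$ are within $2\beta$ in total variation. In particular, $x'$ is then classified as $t$ with probability at least $\rho-\eta$.
\end{proposition}
\begin{proof}
Since $(1-\beta)\E F=\mu-\beta$, we have $Q(F(X)>0)\ge\rho(1-\beta/\mu)\ge\rho-\eta/8$.

\emph{Sampling error.} Under $Q$, the law of $X_j$ has density $M/\mu$ with respect to its law under $P_0$, where $M=f_{s_j}(X_j)$. The samples $S_j$ keep their law and remain independent of $X_j$.

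Condition on $X_j$. Let $\phi_l=\beta+(1-\beta)F(\tau_l(X_j+\sqrt{s_j}\xi_l))$, and let $\psi_l$ be its gradient in $X_j$. Their means are $M$ and $Mv_j$, and
\[
\hat u_j-v_j=\frac{\sum_l(\psi_l-\phi_lv_j)}{\sum_l\phi_l}.
\]
The terms of the numerator are independent and centered, and $\beta\le\phi_l\le1$. Put $W=\E[\|\psi_1\|^2\mid X_j]$. Since $\E[\phi_1^2\mid X_j]\le M$ and $M^2\|v_j\|^2\le W$,
\[
\E\bigl[\|\hat u_j-v_j\|^2\mid X_j\bigr]\le\frac{2W+2M\|v_j\|^2}{\beta^2r_j}\le\frac{4W}{M\beta^2r_j}.
\]
Now $\E_{P_0}W\le K$ and $\mu\ge\beta$, so $\E_Q\|\hat u_j-v_j\|^2\le4K/(\beta^3r_j)$. Summing with \eqref{eq:sums} gives \eqref{eq:sampling}.

\emph{Relative entropy.} Because $z$ is standard Gaussian, $B_0,\dots,B_N,z$ are values of a Brownian motion. Hence
\[
\frac{dP}{dP_0}=\exp\sum_{j<N}\Bigl(u_j\cdot(X_{j+1}-X_j)-\frac{h_j}2\|u_j\|^2\Bigr).
\]
Under $Q$, given $X_0,\dots,X_j$ and $S_0,\dots,S_j$, the increment $X_{j+1}-X_j$ has mean $h_jv_j$, by Gaussian integration by parts. Therefore
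\begin{equation}\label{eq:KL}
\mathrm{KL}(Q\|P)=\Bigl(\E_Q\log\frac{f(X)}\mu-\frac12\sum_{j<N}h_j\E_Q\|v_j\|^2\Bigr)+\frac12\sum_{j<N}h_j\E_Q\|u_j-v_j\|^2 .
\end{equation}
Projections are nonexpansive, so $\|u_j-v_j\|\le\|\hat u_j-v_j\|+\dist(v_j,C_j)$. The last term of \eqref{eq:KL} is thus at most $\beta^2\omega+\mathcal D\le2\beta^2$.

\emph{Discretization error.} With $f_s$ and $\nabla f_s$ evaluated at a $N(0,(1-s)I)$ vector, set
\[
\mathcal H(s)=\E\Bigl[\frac{f_s}\mu\log\frac{f_s}\mu\Bigr],\qquad \mathcal I(s)=\E\,\frac{\|\nabla f_s\|^2}{\mu f_s}.
\]
The bracket in \eqref{eq:KL} is $\mathcal H(0)-\frac12\sum_{j<N}h_j\mathcal I(s_j)$. We have $\mathcal H(1)=0$ and $\mathcal H(0)\le\Lambda$, and It\^o's formula gives $\mathcal H'=-\mathcal I/2$.

Along a Brownian path, $(f_s,\nabla f_s)$ is a martingale in the time $1-s$, and $(a,b)\mapsto\|b\|^2/a$ is convex. So $\mathcal I$ is nonincreasing in $s$, and $\mathcal I\le\mathcal I(0)\le K/\beta^2$. Using $h_j=(1-\lambda)h_{j-1}$, we get
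\[
\frac12\sum_{j\ge0}h_j\mathcal I(s_j)\ge(1-\lambda)\sum_{j\ge1}\bigl(\mathcal H(s_j)-\mathcal H(s_{j-1})\bigr)=(1-\lambda)\mathcal H(0).
\]
The terms with $j\ge N$ contribute at most $s_NK/(2\beta^2)\le\beta^2/2$ to the left side. So the bracket is at most $\lambda\Lambda+\beta^2/2\le3\beta^2/2$.

Altogether $\mathrm{KL}(Q\|P)\le7\beta^2/2$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{remark}[Exact sign steps]
For every real $u$, the average of $\sign(u-1+(2l-1)/T)$ over $l=1,\dots,T$ is within $1/T$ of $\sat(u)$. So \eqref{eq:sat} may be replaced by $T$ sign steps of size $h_jb_j/T$ that reuse one gradient. The bound $\|\delta_N\|_\infty\le\sum_jh_jb_j$ is unchanged. For large $T$, \eqref{eq:KL} stays below $8\beta^2$, which is all that Pinsker's inequality needs.
\end{remark}

\section{Size of the Perturbation}\label{sec:size}
In the first two cases $G(z)=Az$ is linear, and we show that constraining the steps costs little. We use hypercontractivity in the following form \cite[Chapter 5]{Janson}. If $U$ is a polynomial of degree at most $k$ in Gaussian variables and $q\ge2$, then
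\begin{equation}\label{eq:hyper}
(\E|U|^q)^{1/q}\le(q-1)^{k/2}(\E U^2)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:split}
Let $G(z)=Az$, $0<s\le1$ and $k\ge0$. Let $Y=\nabla f_s(B)$ with $B\sim N(0,(1-s)I)$. Write $Y=Y^\lo+Y^\hi$, where $Y^\lo$ is the orthogonal projection onto polynomials in $B$ of degree at most $k$. Then
\[
\E\|Y^\hi\|^2\le\frac{e^{-sk/2}}s,\qquad \E(AY^\lo)_i^2\le\frac{\|A\|^2}{ns}\quad\text{for every pixel } i .
\]
\end{lemma}
\begin{proof}
Let $w_l$ be the squared norm of the degree $l$ part of the Hermite expansion of $f$, so that $\sum_{l\ge1}w_l\le1/4$. By Mehler's formula, the degree $l-1$ part of $Y$ has squared norm $l(1-s)^{l-1}w_l$. For $l-1>k$,
\[
l(1-s)^{l-1}\le le^{-s(l-1)/2}\,e^{-sk/2}\le(2/s)\,e^{-sk/2}.
\]
This proves the first bound.

Next, $Y=(1-\beta)\E_\tau\,\tau^{-1}\nabla F_s(\tau B)$ and $A\tau^{-1}=\tau^{-1}A$. Hence $(AY)_i=(1-\beta)\E_\tau(A\nabla F_s(\tau B))_{\tau(i)}$. For each value of $\tau$, the vector $\tau B$ has the law of $B$. Jensen's inequality, \eqref{eq:spread} and Lemma \ref{lem:smooth} give
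\[
\E(AY)_i^2\le\frac1n\,\E\|A\nabla F_s(B)\|^2\le\frac{\|A\|^2}{ns}.
\]
Projecting onto low degrees does not increase this second moment.
\end{proof}

Both cases use the same form of constraint. Suppose the largest row norm of $A$ is $1$, and put $n_*=n/\|A\|^2$. Given $s_*>0$ and $R>0$, let $J=\{j<N:s_j\ge s_*\}$ and
\begin{equation}\label{eq:C}
C_j=\{u:\|Au\|_\infty\le b_j\},\qquad b_j=\begin{cases}R/\sqrt{n_*s_j},&j\in J,\\ \sqrt{2\Lambda/s_j},&j\notin J.\end{cases}
\end{equation}
By \eqref{eq:sums}, every run of the attack satisfies
\begin{equation}\label{eq:size}
\|x'-x\|_\infty\le\sum_{j<N}h_jb_j\le\frac{2R}{\sqrt{n_*}}+2\sqrt{2\Lambda s_*}\;1_{\{s_*>\beta^4/K\}} .
\end{equation}
The indicator appears because $s_j>\beta^4/K$ for all $j<N$.

For $j\notin J$, Lemma \ref{lem:smooth} gives $v_j\in C_j$. In particular $\mathcal D=0$ if $s_*>1$, so in bounding $\mathcal D$ we assume $s_*\le1$. For $j\in J$, write $Y_j=\nabla f_{s_j}(X_j)=Mv_j$, where $M=f_{s_j}(X_j)\ge\beta$. Then $\dist(v_j,C_j)\le\dist(Y_j,\beta C_j)/M$. The density of $X_j$ under $Q$ relative to $P_0$ is $M/\mu$, so
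\begin{equation}\label{eq:D}
\mathcal D\le\frac\lambda{\beta^2}\sum_{j\in J}s_j\,\E_{P_0}\dist(Y_j,\beta C_j)^2 .
\end{equation}
We apply Lemma \ref{lem:split} with $k=10\Lambda/s_*$. Listed in increasing order, the numbers $s_j$ with $j\in J$ are at least $s_*(1+l\lambda)$, $l=0,1,\dots$. Together with \eqref{eq:sums}, this gives
\begin{equation}\label{eq:k}
\lambda\sum_{j\in J}e^{-s_jk/2}\le\frac{\lambda e^{-5\Lambda}}{1-e^{-\lambda}}\le2\beta^5,\qquad \lambda|J|\le\frac1{s_*}\le k\le e^{k/2},\qquad e^{-k}\le\beta^{10}.
\end{equation}

\subsection{Case 1. Independent Gaussian pixels}
Here $A=I$ and $n_*=n$. The sets \eqref{eq:C} are cubes, and the attack is the saturated IFGSM \eqref{eq:sat}.

\begin{theorem}\label{thm:white}
Let $x\sim N(0,I_d)$, and consider any net. The levels $b_j$ can be chosen so that $x'$ is classified as $t$ with probability at least $\rho-\eta$, and always
\[
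\|x'-x\|_\infty\le\min\Bigl\{\frac{27\log(8/p\eta)}{\sqrt{\log n}},\ \frac{2\exp(20K/\beta^5)}{\sqrt n}\Bigr\}.
\]
The attack evaluates at most $17K/\beta^8$ gradients.
\end{theorem}
\begin{proof}
Take $R=e^{2k}$. Fix $j\in J$ and omit it from the notation. By \eqref{eq:hyper} and Lemma \ref{lem:split},
\[
\sum_i\E(Y_i^\lo)^4\le9^k\sum_i\bigl(\E(Y_i^\lo)^2\bigr)^2\le\frac{9^k}{ns}\,\E\|Y\|^2\le\frac{9^k}{ns^2}.
\]
Since $(|y|-a)_+^2\le y^4/a^2$ for $a>0$,
\[
\E\dist(Y,\beta C)^2\le2\E\|Y^\hi\|^2+\frac2{\beta^2b^2}\sum_i\E(Y_i^\lo)^4\le\frac2s\Bigl(e^{-sk/2}+\frac{9^k}{\beta^2R^2}\Bigr).
\]
We have $9^k/R^2\le e^{-3k/2}$. So \eqref{eq:D} and \eqref{eq:k} give $\mathcal D\le4\beta^3+2\beta^6\le\beta^2$. Proposition \ref{prop:main} now gives the success probability for every choice of $s_*$.

If $s_*=\beta^4/K$, then $R\le\exp(20K/\beta^5)$, and \eqref{eq:size} is the second bound. If $s_*=80\Lambda/\log n$, then $R=n^{1/4}$, and \eqref{eq:size} is at most
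\[
2n^{-1/4}+\frac{2\sqrt{160}\,\Lambda}{\sqrt{\log n}}\le\frac{27\Lambda}{\sqrt{\log n}}.
\]
We use the better of the two choices. The gradient count is \eqref{eq:cost}.
\end{proof}

\subsection{Case 2. Gaussian images with long-range correlations}
Now $x=Az$ has covariance $\Sigma=AA^T$, normalized by $\max_i\Sigma_{ii}=1$. The effective dimension is $n_*=n/\|\Sigma\|\le d$. For a stationary image and a uniformly random cyclic translation we may take $A=\Sigma^{1/2}$, and in the single-channel case $n_*=\operatorname{tr}\Sigma/\|\Sigma\|$.

\begin{theorem}\label{thm:color}
Suppose $n_*\ge2$, and put $D=\log d/\log n_*$. For any net, the sets $C_j$ can be chosen so that $x'$ is classified as $t$ with probability at least $\rho-\eta$, and always
\[
\|x'-x\|_\infty\le\min\Bigl\{27\log\Bigl(\frac8{p\eta}\Bigr)\sqrt{\frac{\log(8D)}{\log n_*}},\ \frac{6(4+\log d)^{10K/\beta^5}}{\sqrt{n_*}}\Bigr\}.
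\]
The attack evaluates at most $17K/\beta^8$ gradients.
\end{theorem}
\begin{proof}
Let $q\ge4$ and take $R=d^{1/q}q^k$. For $j\in J$, let $E$ be the event $\|AY^\lo\|_\infty>\beta b$. By \eqref{eq:hyper}, Lemma \ref{lem:split} and a union bound over the pixels,
\[
P_0(E)\le d\Bigl(\frac{q^{k/2}}{\beta R}\Bigr)^q\le\Bigl(\frac{2^{-k}}\beta\Bigr)^4\le\frac{e^{-2k}}{\beta^4}.
\]
Outside $E$ we have $\dist(Y,\beta C)\le\|Y^\hi\|$. On $E$ we have $\dist(Y,\beta C)\le\|Y\|\le s^{-1/2}$. Hence
\[
s\,\E\dist(Y,\beta C)^2\le e^{-sk/2}+e^{-2k}/\beta^4 .
\]
By \eqref{eq:D} and \eqref{eq:k}, $\mathcal D\le2\beta^3+\beta^4\le\beta^2$, so Proposition \ref{prop:main} applies.

For the second bound, take $s_*=\beta^4/K$ and $q=4+\log d$ in \eqref{eq:size}. For the first, take $q=8D$ and $s_*=80\Lambda\log(8D)/\log n_*$. Then $d^{1/q}=q^k=n_*^{1/8}$, so $R=n_*^{1/4}$, and we conclude as in Case 1.
\end{proof}

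For example, take an $\ell\times\ell$ periodic image with power spectrum proportional to $(|\nu|+1/\ell)^{-\alpha}$, for frequencies $\nu\in[-1/2,1/2]^2$ and fixed $0\le\alpha<2$. Then $n_*\asymp\ell^{2-\alpha}$. For fixed $p,\eta$, every invariant net is fooled at strength $O(1/\sqrt{\log\ell})$, and at strength $\ell^{-1+\alpha/2+o(1)}$ if $K$ is bounded. The last exponent is optimal, because the mean pixel value has standard deviation $n_*^{-1/2}$ and a net can threshold it.

\subsection{Case 3. An arbitrary Lipschitz generator}\label{sec:general}
We now assume only that $G$ is $L$-Lipschitz for the Euclidean norms. Such a map may turn a small change of every latent coordinate into a large change of one pixel, so clipping is of no use. We drop the constraints, and show that symmetry alone spreads the perturbation out.

\begin{theorem}\label{thm:general}
Let $G$ be $L$-Lipschitz, and let $\tau$ be uniform on a finite group of shifts satisfying \eqref{eq:spread} with $n\ge16$. Run the attack on any net with $C_j=\R^m$ and $\omega=1/\log n$. With probability at least $\rho-\eta$, the image $x'$ is classified as $t$ and
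\[
\|x'-x\|_\infty\le\frac{60L}{\beta^2}\cdot\frac{\log\log n}{\sqrt{\log n}} .
\]
The attack evaluates at most $17K\log n/\beta^8$ gradients.
\end{theorem}
\begin{proof}
Put $J=\{j<N:s_j\ge1/\log n\}$, and define
\[
\delta^\circ=\sum_{j\in J}h_jv_j,\qquad \Delta=G(X)-G(X-\delta^\circ).
\]
The main step is the following lemma.

\begin{lemma}\label{lem:deloc}
$P_0\bigl(\|\Delta\|_\infty>56L\beta^{-2}\log\log n/\sqrt{\log n}\bigr)\le\beta^2$.
\end{lemma}
\begin{proof}
Under $P_0$, the normalized increments of the path form a standard Gaussian vector $\Xi$. The points $X_j$ and $X$ are images of $\Xi$ under linear maps of norm at most $1$. Derivatives below are taken in $\Xi$ unless they are applied to $G$ or $f_s$.

By Lemma \ref{lem:smooth} and \eqref{eq:sums}, $\|\delta^\circ\|\le2\sqrt{2\Lambda}$, so $\|\Delta\|^2\le8\Lambda L^2$. Also
\[
\|\nabla^2\log f_s\|_\HS\le\frac{\sqrt2}{\beta s}+\frac{2\Lambda}s\le\frac3{\beta s}.
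\]
Therefore the Jacobian $V$ of $\delta^\circ$ satisfies
\[
\|V\|_\HS\le\frac3\beta\,\lambda|J|\le H:=\frac{6\log\log n}\beta .
\]
Both $X$ and $X-\delta^\circ$ have densities, since $\delta^\circ$ does not depend on the last increment. So the chain rule holds almost surely and gives
\begin{equation}\label{eq:grad}
\|\nabla\Delta_i\|^2\le8L^2+2\|V^T\nabla G_i(X-\delta^\circ)\|^2,\qquad \sum_i\|V^T\nabla G_i(X-\delta^\circ)\|^2\le L^2H^2 .
\end{equation}

Let $\nu(\theta)=\sum_iP_0(|\Delta_i|>\theta)$ be the expected number of pixels that move by more than $\theta$. The function $f$ is invariant under the group. Applying a shift to every increment therefore preserves the law of $\Xi$ and permutes the coordinates of $\Delta$. By \eqref{eq:spread},
\[
P_0(|\Delta_i|>\theta)\le\nu(\theta)/n\qquad\text{for every } i .
\]
Set $\theta_0=8L/\sqrt{\log n}$, and consider $\theta\ge\sqrt\Lambda\,\theta_0$. Then $\nu(\theta)\le8\Lambda L^2/\theta^2\le(\log n)/8\le\sqrt n$. So $w_i=(|\Delta_i|-\theta)_+$ is nonzero with probability at most $n^{-1/2}$.

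The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\operatorname{Ent}(w^2)\le2\E\|\nabla w\|^2$. Jensen's inequality gives $\operatorname{Ent}(w^2)\ge\E w^2\cdot\log(1/\Pr(w\ne0))$. Hence
\[
\E w_i^2\le\frac4{\log n}\,\E\bigl[1_{\{|\Delta_i|>\theta\}}\|\nabla\Delta_i\|^2\bigr].
\]
Sum over $i$, and use \eqref{eq:grad} together with $a^2\nu(\theta+a)\le\sum_i\E w_i^2$. For every $a>0$ we obtain
\begin{equation}\label{eq:iterate}
\nu(\theta+a)\le\frac{\theta_0^2}{a^2}\Bigl(\frac{\nu(\theta)}2+\frac{H^2}8\Bigr).
\end{equation}

Start at $\theta=\sqrt\Lambda\,\theta_0$, and apply \eqref{eq:iterate} with $a=\theta_0$ a total of $l=\lceil\log_2\log n\rceil$ times. This brings $\nu$ down to at most $1/8+H^2/4\le H^2$. One more application, with $a=\theta_0H/\beta$, brings it down to at most $\beta^2$. The final threshold is
\[
\theta_0\bigl(\sqrt\Lambda+l+H/\beta\bigr)\le7\theta_0\beta^{-2}\log\log n .
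\]
Since $P_0(\|\Delta\|_\infty>\theta)\le\nu(\theta)$, the lemma follows.
\end{proof}

We return to the theorem. Since $Q\le P_0/\beta$, the event in Lemma \ref{lem:deloc} has $Q$-probability at most $\beta$. Here $u_j=\hat u_j$, so
\[
\delta_N-\delta^\circ=\sum_{j<N}h_j(\hat u_j-v_j)+\sum_{j<N,\ j\notin J}h_jv_j .
\]
By Cauchy--Schwarz, \eqref{eq:sampling} and Markov's inequality, the first sum has norm at most $1/\sqrt{\log n}$ outside an event of $Q$-probability $\beta^2$. By Lemma \ref{lem:smooth} and \eqref{eq:sums}, the second has norm at most $2\sqrt{2\Lambda/\log n}$.

Outside these two events,
\[
\|G(X)-G(X-\delta_N)\|_\infty\le\|\Delta\|_\infty+L\|\delta_N-\delta^\circ\|\le\frac{57L}{\beta^2}\cdot\frac{\log\log n}{\sqrt{\log n}}.
\]
So this inequality and $F(X)>0$ hold together with $Q$-probability at least $\rho-\eta/8-2\beta$. As $\mathcal D=0$, passing from $Q$ to $P$ costs at most $2\beta$, and $\eta/8+4\beta\le\eta$. Under $P$ we have $G(X)=x'$ and $G(X-\delta_N)=x$, which proves the theorem.
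\end{proof}

Theorem \ref{thm:general} applies to every shift-invariant density $e^{-U}$ with $\nabla^2U\succeq L^{-2}I$. Indeed, the optimal transport map from $N(0,I)$ to such a density is $L$-Lipschitz \cite{Caffarelli}, and it commutes with the shifts because it is unique.

\subsection{Remark on convolutional nets}
Consider a net made of circular convolutions, pointwise activations, local pooling and skip connections, followed by global pooling and an arbitrary classifier. It is invariant under translations by multiples of its total stride. All three theorems therefore hold with $\rho=1$ and with $n$ the number of positions in its last feature map, for every depth, width and choice of weights. For other architectures, such as nets with zero padding or transformers, they hold with the net's own $\rho$. In Cases 1 and 2 the shifts need not form a group, so they can be restricted to a window.

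The first two theorems can also be applied to a net composed with a further map of the Gaussian field. If that map is Lipschitz from $\ell_\infty$ to $\ell_\infty$, the strength is multiplied by its Lipschitz constant. This covers uniformly distributed pixels and convolutional generators.

\section{Optimality}\label{sec:optimal}
In this section the pixels form a cycle of length $n$, the shift is a uniformly random rotation, and the nets have two logits, $g$ and $0$. The lower bounds apply to all perturbations, however they are computed. Let $\bar\Phi$ be the standard Gaussian tail function. We use the standard bounds $y\le-(\log\bar\Phi)'(y)\le y+1$ for $y\ge0$.

\subsection{Independent pixels}
\begin{theorem}\label{thm:lower}
Let $x\sim N(0,I_n)$. There are absolute constants $c,K_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For $n\ge4$ and $K\ge K_0$, there is an invariant CNN with $\E F\ge1/4$ and sensitivity $K$ on which a quarter of the images cannot be moved into class $t$ at strength $c\min\{e^{cK}/\sqrt n,\ 1/\sqrt{\log n}\}$.
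\item[(b)] For $p,\eta\in[1/n,1/64]$, there is an invariant CNN with $\E F\ge p$ on which success probability $1-\eta$ requires strength at least $\log(1/p\eta)/(12\sqrt{\log n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For an integer $1\le w\le n/2$, let
\[
M_w(x)=\max_i\,w^{-1/2}(x_i+\dots+x_{i+w-1}).
\]
This is one convolution followed by global max pooling. Split the starting points $i$ into at most $2n/w$ runs of length at most $w$. Within a run, each window sum is a difference of two partial sums of a Gaussian walk with at most $2w$ steps. The maximal inequality gives $\Pr(M_w\ge y)\le4(n/w)e^{-y^2/16}$ for $y\ge0$. Hence $\E M_w=O(\sqrt{\log(n/w)})$.

A maximum $M$ of centered, jointly Gaussian variables of variance one satisfies $\Pr(|M-y|\le a)\le4a(\E M+1)$ for all $y$ and $a>0$ \cite[Theorem 3]{CCK}. So, for an absolute constant $c_1$,
\[
\Pr(|M_w-y|\le a)\le aT,\qquad T=c_1\sqrt{\log(n/w)} .
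\]
Let $g$ be $M_w$ minus its median, and let $\kappa=1/(4T)$. Then $\Pr(g\ge\kappa)\ge1/4$, so $\E F\ge1/4$. Also $\|\nabla F\|^2\le16T^2$. A perturbation of strength $\epsilon$ changes $g$ by at most $\epsilon\sqrt w$, and $\Pr(g\le-\kappa)\ge1/4$. So a quarter of the images resist strength $1/(4T\sqrt w)$.

Choose $w=\lceil ne^{-K/(16c_1^2)}\rceil$, which is at most $n/2$ if $K_0$ is large enough. Then $16T^2\le K$. If $w=1$, the strength above is $1/(4c_1\sqrt{\log n})$. Otherwise $w\le2ne^{-K/(16c_1^2)}$, and it is at least $e^{K/(32c_1^2)}/\sqrt{2Kn}\ge ce^{cK}/\sqrt n$.

(b) For $\alpha\in[1/n,1/2]$, define $y_\alpha$ by $\Pr(\max_ix_i>y_\alpha)=\alpha$. Then $\alpha\le n\bar\Phi(y_\alpha)\le2\alpha$ and $0\le y_\alpha\le2\sqrt{\log n}$. Integrating the bound on $(\log\bar\Phi)'$ gives
\[
y_\alpha-y_{1/2}\ge\frac{\log(1/4\alpha)}{3\sqrt{\log n}} .
\]
If $p\le\eta$, take $g=\max_ix_i-y_{2p}$. Success probability above $1/2$ requires strength at least $y_{2p}-y_{1/2}$. If $\eta<p$, take $g=y_{1/2}-\max_ix_i$. Success probability $1-\eta$ requires strength at least $y_\eta-y_{1/2}$. In both cases $\E F\ge p$ for small $\kappa$, and the required strength is at least $\log(1/\min\{p,\eta\})/(6\sqrt{\log n})$. This implies the claim.
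\end{proof}

The success rate $\rho$ is also optimal. Fix $a,b,\kappa$, and take $g(x)=\min\{x_1-a,\ n^{-1/2}\sum_ix_i-b\}$. As $n\to\infty$, the pixel $x_1$ becomes independent of the pair formed by the normalized sum and any other pixel. Hence $\rho\to\bar\Phi(a)$, while $\E F$ stays bounded away from zero. No attack of strength $o(1)$ succeeds with probability above $\bar\Phi(a)+o(1)$.

\subsection{Lipschitz generators}
The extra factor $\log\log n$ in Theorem \ref{thm:general} is necessary.

\begin{theorem}
For all large $n$, there are a $\sqrt2$-Lipschitz equivariant generator and an invariant CNN with $\E F\ge0.15$ such that $15\%$ of the images cannot be moved into class $t$ at strength $c\log\log n/\sqrt{\log n}$. Here $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $z=(y,u)\in\R^n\times\R$, where shifts rotate $y$ and fix $u$. Define $b$ by $n\bar\Phi(b)=\sqrt{\log n}$, so that $b\sim\sqrt{2\log n}$. With $\Pi$ the projection onto the Euclidean unit ball, set
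\[
G(y,u)=\sat(u)\,\Pi\bigl((y_i-b)_+\bigr)_{i\le n},\qquad g(x)=\max_ix_i+\min_ix_i .
\]
The map $G$ is equivariant, and it is $1$-Lipschitz in each of $y$ and $u$.

Given $y_i>b$, the excess $y_i-b$ is dominated by an exponential variable of rate $b$. So $\E\sum_i(y_i-b)_+^2\le2\sqrt{\log n}/b^2\to0$, and $\Pi$ acts as the identity with probability $1-o(1)$.

Put $a=\log\log n/(4(b+2))$, which is less than $1$ for large $n$. Then
\[
n\bar\Phi(b+a)\ge\sqrt{\log n}\;e^{-a(b+2)}=(\log n)^{1/4}\to\infty .
\]
Hence $\max_iy_i\ge b+a$ with probability $1-o(1)$. When both events occur, $g\ge a$ if $u\ge1$, and $g\le-a$ if $u\le-1$.

Since $\bar\Phi(1)>0.158$, the choice $\kappa=a$ gives $\E F\ge0.15$ for large $n$. A perturbation of strength $\epsilon$ changes $g$ by at most $2\epsilon$, so at least $15\%$ of the images resist strength $a/2$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
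On the image models studied here, a net that labels shifted images consistently cannot keep a fixed $\ell_\infty$ robustness radius as the number of shifts grows, no matter how it is trained. A gradient attack finds the perturbation. For independent pixels, max pooling attains the best possible radius up to a constant factor, and a radius $R$ times the linear scale $1/\sqrt n$ requires sensitivity $\Omega(\log R)$.

The results have limits. They concern a random image rather than every image, and some hypothesis on the data is necessary: if pixels take only two values, rounding protects any classifier. The attack needs the latent vector, and it evaluates gradients far from the image. Its constants are too large to give numerical guarantees at current resolutions, and we report no experiments. Natural next questions are whether max pooling is optimal with the exact constant, and whether Theorem \ref{thm:general} holds for every stationary distribution that satisfies a logarithmic Sobolev inequality.

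\end{document}
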